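# Associative Networks with Diluted Patterns: Dynamics at All Sublinear Loads and the Lifetime of Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of $N$ neurons storing $P\asymp N^\delta$ random patterns with a fraction $cN^{-\gamma}$ of non-zero entries, for $0\le\gamma,\delta<1$ and fixed positive temperature. Bartolucci and Annibale obtained flow equations for the overlaps by a formal expansion for $\delta<1/2$. We prove these equations for all $\delta<1$. They hold in mean square from every initial state. They hold pattern by pattern from every local cue, in which each neuron is initialised from its own pattern entries. For arbitrary initial states, the pattern-by-pattern statement is true if $\delta<\max(\gamma,1-\gamma)$ and false if $\delta>\max(\gamma,1-\gamma)$.

We then work below the critical temperature, assuming $\gamma>0$ or $c<1/3$. From a local cue, recall lasts for a polynomially long time if $\delta\le\gamma$. If $\delta>\gamma$, all overlaps instead become small within time $O(\log N)$ and stay small for a polynomially long time, and the only linearly stable steady states are symmetric mixtures of vanishing amplitude. For $0<\gamma<\delta$ and a single cued pattern we find the limiting recall curve. It leaves its plateau at time $\log(N/P)/(2(\beta-1))$, where $\beta=T_c/T$, and then decays as an inverse square root.

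## 1. Introduction

Blank entries in the stored patterns allow a Hopfield network to recall several patterns at once [1]. The equilibrium theory of such networks has been developed at medium and extensive load [2, 3], largely with immunological applications in mind, and recently for multi-state neurons [4]. Two exponents govern their behaviour: there are of order $N^\delta$ patterns, and each occupies a fraction $cN^{-\gamma}$ of the neurons.

Less is known about the dynamics. Bartolucci and Annibale [5], following the method of [6], obtained deterministic equations for the overlaps by truncating a Kramers–Moyal expansion under the condition $\delta<1/2$. The same method was later used for immune networks [7]. For $\delta>\gamma$ they argued that large interference destabilises the symmetric mixtures and that hierarchical recall survives. The static analysis in [2], which assumed symmetric mixtures, had predicted the loss of recall. For undiluted patterns, the rigorous equilibrium theory covers all $P=o(N)$ [8]. We know of no corresponding dynamical result for diluted patterns.

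In this work we prove the flow equations for all $\gamma,\delta<1$, and we find the threshold up to which they describe every overlap from every initial state (Theorem 1). We then decide between the two predictions at each fixed temperature $0<T<T_c$, for $\gamma>0$ or $c<1/3$. From local cues and on polynomial time scales, recall persists for $\delta\le\gamma$ (Theorem 2) and is lost for $\delta>\gamma$ (Theorem 4). In the latter regime we classify the linearly stable steady states (Theorem 3) and, for $\gamma>0$, compute how a single cued pattern is forgotten (Theorem 5). Zero temperature is not covered.

Several ingredients have earlier sources. The martingale approach to flow equations is due to Kurtz [9]. Our change of measure is related to entropy methods for propagation of chaos [10]. The Fourier comparison with a Gaussian is in the style of Haagerup's work on Khinchin inequalities [11, 12]. Logarithmic escape times from unstable points are classical in fixed dimension [13], and two trajectories are compared near a saddle in [14]. The role of the noise distribution, the value $c=1/3$ and the linear growth rate of uncondensed overlaps all appear in [5].

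Sec. 2 fixes the model and notation. Sec. 3 proves the flow equations and analyses the noise distribution. Secs. 4 and 5 treat $\delta\le\gamma$ and $\delta>\gamma$, respectively, and Sec. 6 collects the conclusions.

## 2. The model

Fix $\gamma,\delta\in[0,1)$ and $\alpha,c>0$, and let $P=\lceil\alpha N^\delta\rceil$ and $p=cN^{-\gamma}\le1$. The entries $\xi_i^\mu$, for $i\le N$ and $\mu\le P$, are independent. Each equals $\pm1$ with probability $p/2$ for either sign, and is $0$ otherwise. Write $\xi_i=(\xi_i^\mu)_{\mu\le P}$, $S_\mu=\{i:\xi_i^\mu\ne0\}$ and
$$n=Np,\qquad\lambda=Pp,\qquad\ell=\log^2N,\qquad\eta=\sqrt{(P+\ell)/N}.$$
Thus $n$ is the mean size of a pattern and $\lambda$ is the mean number of patterns per neuron. The vector of overlaps is $m=n^{-1}\sum_i\xi_i\sigma_i$, where $\sigma_i=\pm1$. Spin $i$ flips at rate
$$w_i=\tfrac12\big[1-\sigma_i\tanh(\beta h_i)\big],\qquad h_i=\xi_i\cdot m-|\xi_i|^2\sigma_i/n.$$
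This is the model of [5], whose $\hat\beta=c/T=T_c/T$ is our fixed $\beta\in(0,\infty)$.

The initial state may be random and may depend on the patterns. We call it a *local cue* if the pairs $(\xi_i,\sigma_i(0))$ are independent over $i$. Examples are noisy copies of a pattern, mixtures $\operatorname{sign}(\xi_i\cdot u)$ with deterministic $u$, and the hierarchical state in which each neuron copies its first non-blank entry. We shall often assume:

**(A)** Either $\delta<\max(\gamma,1-\gamma)$, or the initial state is a local cue.

Brackets $\langle\cdot\rangle$ average over an independent copy $\xi$ of $\xi_1$. Besides the Euclidean norm $|u|$ and the maximum norm $|u|_\infty$, we use
$$(u,v)=p\,u\cdot v,\qquad\|u\|^2=(u,u)=\langle(\xi\cdot u)^2\rangle,\qquad|u|_*=|u|_\infty+\|u\|.$$
Throughout, $N$ is large and constants $C$ do not depend on it. "W.h.p." means with probability tending to one, and "w.o.p." means with probability $1-O(N^{-A})$ for every $A$.

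We use three standard inequalities.

* **Matrix Chernoff [15].** Let $v_i\in\mathbb R^d$ be independent, with $|v_i|^2\le B$. If $s\ge6\|\sum\mathbb Ev_iv_i^{\mathsf T}\|_{\rm op}$, then $\mathbb P(\|\sum v_iv_i^{\mathsf T}\|_{\rm op}\ge s)\le d\,2^{-s/B}$.
* **Freedman [16].** A martingale started at $0$, with jumps at most $B$ and predictable variation at most $v$, reaches modulus $s$ with probability at most $2\exp(-s^2/(2v+2Bs))$.
* **Half-spaces [17].** Given points $x_i\in\mathbb R^P$, weights $f_i$ and independent fair signs $\epsilon_i$, the supremum of $|\sum_i\epsilon_if_i1_H(x_i)|$ over half-spaces $H$ exceeds $(C\sqrt P+s)|f|$ with probability at most $e^{-s^2/2}$. This is Dudley's bound for a class of VC dimension $P+1$, combined with the bounded differences inequality.

## 3. Macroscopic dynamics

The equations of [5] are
$$\dot m=F(m)-m,\qquad F_\mu(m)=\frac1p\langle\xi^\mu\tanh(\beta\xi\cdot m)\rangle=\Big\langle\tanh\beta\Big(m_\mu+\sum_{\nu\ne\mu}\xi^\nu m_\nu\Big)\Big\rangle.\tag{1}$$
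Denote their flow by $\varphi_t$. By Cauchy–Schwarz, $\|F\|\le1$ and $F$ is $\beta$-Lipschitz for $\|\cdot\|$. The last expression in (1) shows that $|F|_\infty\le1$ and that $F$ is $2\beta$-Lipschitz for $|\cdot|_*$. The flow preserves $\mathcal D=\{|m|_\infty\le2,\ \|m\|\le3\}$.

**Theorem 1.** *Let $\gamma,\delta\in[0,1)$. There is $\kappa=\kappa(\gamma,\delta)>0$ such that the following hold.*

*(i) W.o.p. over the patterns, for every initial state and every $L>0$,*
$$\mathbb E\sup_{t\le L}\|m(t)-\varphi_t(m(0))\|\le C_L\eta,$$
*where the expectation is over the dynamics. If $\beta>1$, one may take $C_L=Ce^{(\beta-1)L}$.*

*(ii) Under (A), for every fixed $L$,*
$$\sup_{s\le N^\kappa}\ \sup_{t\le L}\ |m(s+t)-\varphi_t(m(s))|_*\to0\quad\text{in probability.}$$

*(iii) If $\delta>\max(\gamma,1-\gamma)$, there are a constant $t_0>0$ and a pattern-dependent initial state for which $m_1(t_0)-\varphi_{t_0}(m(0))_1\ge t_0/2$ w.h.p.*

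For $\delta>0$, part (i) bounds the root-mean-square error per pattern by $O(n^{-1/2})$, which is the scale of the thermal fluctuations. In the proofs, $\kappa$ is chosen small enough to meet finitely many requirements.

### 3.1 Convergence in mean square

Define
$$\hat F(m)=\frac1n\sum_i\xi_i\tanh(\beta\xi_i\cdot m),\qquad g(m)=\beta\langle\operatorname{sech}^2(\beta\xi\cdot m)\rangle-1.$$
Let $\hat g$ be $g$ with $\langle\cdot\rangle$ replaced by the average over $\xi_1,\dots,\xi_N$.

**Lemma 1.** *W.o.p. the patterns have the following properties.*

*(a) $\big||S_\mu|-n\big|\le\sqrt{n\ell}$ and $\big||\xi_i|^2-\lambda\big|\le\sqrt{\lambda\ell}+\ell$ for all $\mu,i$.*

*(b) $\sum_i(\xi_i\cdot u)^2\le6n|u|^2$ for all $u$. Equivalently, $\|n^{-1}\sum_ia_i\xi_i\|^2\le6N^{-1}\sum_ia_i^2$ for all $(a_i)$.*

*(c) $\sum_{i\in S_\mu}(\xi_i\cdot u)^2\le n\zeta|u|^2$ whenever $u_\mu=0$, where $\zeta=C(p+(\lambda+\ell)\ell/n)$.*

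*(d) $\|\hat F(m)-F(m)\|+|\hat g(m)-g(m)|\le C\eta$ for all $m\in\mathbb R^P$.*

*(e) If $\delta>\gamma$, the squared Hilbert–Schmidt norm of $n^{-1}\sum_i\theta_i(\xi_i\xi_i^{\mathsf T}-pI)$ is $o(P)$, uniformly in $\theta\in[0,1]^N$.*

*Proof.* Part (a) is Bernstein's inequality. It allows us to replace by zero the vectors belonging to sites with $|\xi_i|^2>2(\lambda+\ell)$ when applying matrix Chernoff. This gives (b), and, after conditioning on $S_\mu$, also (c).

For (e), regard $\xi_i\xi_i^{\mathsf T}-pI$ as a vector in $\mathbb R^{P^2}$. Its squared length is at most $C\lambda^2$ after truncation. Its covariance is at most $2p$ times the identity, because
$$\operatorname{Var}(\xi^{\mathsf T}B\xi)=p(1-p)\sum_\mu B_{\mu\mu}^2+p^2\sum_{\mu<\nu}(B_{\mu\nu}+B_{\nu\mu})^2.$$
Matrix Chernoff therefore bounds the quantity in (e) by $CN(n+\lambda^2\ell)/n^2=CP(1/\lambda+P\ell/N)$.

For (d), let $f(\xi)=\xi\cdot u$ with $\|u\|=1$, or let $f=1$. Put
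$$X=\sup_H\Big|\sum_i\big(f(\xi_i)1_H(\xi_i)-\langle f1_H\rangle\big)\Big|.$$
For any given $H$, with probability at least $1/2$ an independent sample has deviation at most $2\sqrt N$ and $\sum f^2\le4N$. Symmetrisation thus gives, for $s\ge2\sqrt N$,
$$\mathbb P\Big(X>2s,\ \sum_if(\xi_i)^2\le6N\Big)\le4\sup\mathbb P\Big(\sup_H\Big|\sum_i\epsilon_if_i1_H(x_i)\Big|>s/2\Big).$$
The outer supremum is over points and weights with $|f|^2\le10N$. For $s=CN\eta$, the right side is at most $4\cdot5^{-P}e^{-\ell}$. Take a union bound over a $\frac12$-net of at most $5^P$ vectors $u$, and use (b). Finally, $\tanh$ and $\operatorname{sech}^2$ have bounded variation, so they are integrals of constants and indicators of half-lines against finite signed measures. This proves (d). ∎

From now on the patterns satisfy Lemma 1. Then every configuration has $m\in\mathcal D$, and $\hat F$ is $6\beta$-Lipschitz. We decompose
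$$m(t)=m(0)+\int_0^t\big[F(m)-m+D\big]\,ds+M(t),\qquad D=\frac1n\sum_i\xi_i\tanh(\beta h_i)-F(m),\tag{2}$$
where $M$ is a martingale. The self-couplings $|\xi_i|^2/n$ have mean square at most $C\lambda(\lambda+\ell)/n^2=o(\eta^2)$. Hence, for every configuration,
$$\|D-(\hat F-F)(m)\|=o(\eta),\qquad\|D\|\le C\eta.\tag{3}$$
By (b), the predictable variation of $u\cdot M$ grows at rate at most $24|u|^2/n$. The inequalities of Doob and Freedman give
$$\mathbb E\sup_{s\le t}\|M(s)\|^2\le C\eta^2t,\qquad\sup_{s\le t}|M(s)|_\infty\le\ell\sqrt{t/n}\ \text{ w.o.p. for each }t\ge1.\tag{4}$$

*Proof of Theorem 1(i).* Let $d(t)=\|m(t)-\varphi_t(m(0))\|$ and $f(t)=C\eta+2\sup_{s\le t}\|M(s)\|$. Variation of constants in (2) gives $d(t)\le f(t)+\beta\int_0^te^{-(t-s)}d(s)\,ds$. By Gronwall's lemma,
$$d(t)\le f(t)+\beta\int_0^te^{(\beta-1)(t-s)}f(s)\,ds.$$
The right side increases with $t$, and $\mathbb Ef(s)\le C\eta(1+\sqrt s)$. ∎

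### 3.2 Convergence of the individual overlaps

*Proof of Theorem 1(ii).* By Gronwall's lemma in the norm $|\cdot|_*$, it suffices to show that, under (A),
$$\int_0^{2N^\kappa}|D|_*\,dt+\sup_{t\le2N^\kappa}|M(t)|_*\to0\quad\text{in probability.}\tag{5}$$
By (3) and (4), only $|D|_\infty$ remains to be bounded.

If $\delta<1-\gamma$, then $|D|_\infty\le C\eta/\sqrt p$, which is polynomially small. If $\delta<\gamma$, then w.o.p. at most a fraction $C(\lambda+\ell/n)$ of each $S_\mu$ lies in another support. Both terms of $D_\mu$ then equal $\tanh(\beta m_\mu)$ up to a polynomially small error.

It remains to treat local cues with $\gamma>0$. Choose $\kappa$ with $\zeta\le N^{-6\kappa}$, and note that $n\zeta\ge\ell^2$. Fix $\mu$ and $t\le2N^\kappa$. We show that $|D_\mu(t)|\le CN^{-2\kappa}$ w.o.p., uniformly in $\mu$ and $t$. As $|D|_\infty\le3$, a union bound over $\mu$ and integration in $t$ then give (5).

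Put $S=S_\mu$ and write $m=m_\mu e_\mu+m^{\rm out}+m^{\rm in}$. The last two vectors are the contributions of the sites outside and inside $S$ to the coordinates other than $\mu$. By Lemma 1(c) and (b), for every configuration,
$$|m^{\rm in}|^2\le2\zeta,\qquad\sum_{j=1}^N(\xi_j\cdot m^{\rm in})^2\le12n\zeta.\tag{6}$$

Define a second law $\mathbb Q$, with the same patterns and initial state, by replacing $h_j$ with $h_j-\xi_j\cdot m^{\rm in}$ for $j\notin S$. Under $\mathbb Q$, the spins outside $S$ evolve autonomously. Since the cue is local, $m^{\rm out}(t)$ is then independent of $(\xi_i)_{i\in S}$, conditionally on pattern $\mu$. Let $\mathcal B$ be the event that $|S|\ge n/2$ and
$$\sup_{|u|\le2}\Big|\frac1{|S|}\sum_{i\in S}\tanh\beta\big(u+\xi_i^\mu\,\xi_i\cdot m^{\rm out}(t)\big)-\big\langle\tanh\beta\big(u+\xi\cdot m^{\rm out}(t)\big)\big\rangle\Big|>N^{-2\kappa}.$$
Hoeffding's inequality on a grid of values of $u$ gives $\mathbb Q(\mathcal B)\le CN^{2\kappa}\exp(-nN^{-4\kappa}/C)$.

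We transfer this bound to the true law. Let $\tilde w_j$ be the modified rates and $l_j=\log(w_j/\tilde w_j)$, so that $|l_j|\le2\beta|\xi_j\cdot m^{\rm in}|$. Under $\mathbb P$, the log-likelihood ratio $\log(d\mathbb P/d\mathbb Q)$ on $[0,t]$ is a martingale with jumps $l_j$ plus
$$\int_0^t\sum_j(w_jl_j-w_j+\tilde w_j)\,ds\le\frac12\int_0^t\sum_jl_j^2\,ds\le Cn\zeta t.$$
Here we used $w_j,\tilde w_j\le1$ and (6). The martingale has jumps at most $C\sqrt{n\zeta}$ and variation at most $Cn\zeta t$. By Freedman's inequality, the log-likelihood ratio is w.o.p. at most $Cn\zeta(1+t)\le CnN^{-5\kappa}$. Therefore, for every $A$,
$$\mathbb P(\mathcal B)\le e^{CnN^{-5\kappa}}\mathbb Q(\mathcal B)+O(N^{-A})=O(N^{-A}).$$

Finally, take $u=m_\mu(t)$ in the definition of $\mathcal B$. Restoring $m^{\rm in}$, the self-couplings and the normalisation $1/n$ costs at most $C\sqrt\zeta$, by (6) and Lemma 1(a). Hence $|D_\mu(t)|\le CN^{-2\kappa}$ outside $\mathcal B$. ∎

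### 3.3 Initial states that violate the flow equations

We choose the signs of the other overlaps so that their cross-talk points along pattern 1.

*Proof of Theorem 1(iii).* Here $\gamma>0$, and both $\lambda$ and $P/n$ grow polynomially. A sum $X$ of $j$ independent pattern entries, with $x=jp$, has $\mathbb EX^2=x$ and $\mathbb EX^4\le x+3x^2$. Since $X$ is integer valued, Hölder's inequality gives
$$\mathbb E|X|\asymp\min(x,\sqrt x),\qquad\mathbb P(X\ne0)\asymp\min(x,1).\tag{7}$$

Condition on pattern 1, and let $Y_{i\nu}=\xi_i^1\xi_i^\nu$ for $i\in S_1$ and $\nu\ge2$. The columns of $Y$ are independent, and w.o.p. their squared lengths are $O(np+\ell)$, which is polynomially smaller than $\lambda$. Matrix Chernoff gives $\|Y\|_{\rm op}^2\le6\lambda$ w.o.p.

Let $s_\nu\in\{0,\pm1\}$ be the sign of the $\nu$-th column sum, with $s_1=0$. Let $k=|s|^2$, and let $J$ be the set of non-zero columns. By (7), w.h.p. $k\asymp|J|\asymp P\min(np,1)$. Each $(Ys)_i$ is a sum of independent terms and has variance at most $\lambda$. By exchangeability of the rows and (7), its mean is
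$$B\asymp\lambda\min\big(1,(np)^{-1/2}\big)\asymp\sqrt{\lambda k/n}.$$
Since $B^2/\lambda\asymp\min(\lambda,P/n)\to\infty$, we get $|Ys-B\mathbf 1|=o(B\sqrt n)$ in probability.

For $j\notin S_1$, set $\sigma_j(0)=\operatorname{sign}(\xi_j\cdot s)$, breaking ties by fair coins. On $S_1$, choose the spins so that $|m_1(0)|\le1/n$. Given $Y$, the sites outside $S_1$ contribute to $m(0)$ a vector whose coordinates have variance at most $1/n$. By symmetry and (7), its mean is $as$, with
$$a=(1-|S_1|/N)\frac{\langle|\xi\cdot s|\rangle}{pk}\asymp\min\big(1,(pk)^{-1/2}\big).$$
Note that $a^2n\to\infty$ and $a\sqrt k\asymp\min(\sqrt k,p^{-1/2})$. The sites in $S_1$ contribute a vector of length $O(\sqrt{\lambda/n})=o(1)$. Restricting to the coordinates in $J$, we obtain $|(m(0)-as)_J|=o(a\sqrt k)$.

W.h.p. at most $2t_0N$ spins flip before time $t_0$, and at most $2t_0n$ in each support. Hence, for $t\le t_0$, we have $|m(t)-m(0)|_\infty\le4t_0$ and $\|m(t)-m(0)\|\le C\sqrt{t_0}$. Together these imply $|(m(t)-as)_J|\le C\sqrt{t_0}\,a\sqrt k$, and so
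$$|Ym(t)-aB\mathbf 1|\le C\sqrt{t_0}\,aB\sqrt n.$$
Thus all but $Ct_0n$ entries of $Ym(t)$ exceed $aB/2$, where $aB\asymp\min(B,\sqrt{P/n})\to\infty$.

For $i\in S_1$ we have $\xi_i^1h_i=m_1+(Ym)_i+o(1)$. The drift of $m_1$ is therefore at least $1-Ct_0$ on $[0,t_0]$. For small $t_0$, (4) gives $m_1(t_0)\ge3t_0/4$ w.h.p. On the other hand, $|F_1(m)|\le\beta|m_1|$, so the flow keeps the first coordinate of order $1/n$. ∎

### 3.4 Noise distribution

For the rest of the paper we assume:

**(B)** $\beta>1$, and either $\gamma>0$ or $c<1/3$.

We compare the cross-talk $\xi\cdot m$ with a Gaussian of the same variance. Put
$$r=\|m\|,\qquad q=p\sum_\mu m_\mu^4,\qquad\Phi(m)=\beta^{-1}\langle\log\cosh(\beta\xi\cdot m)\rangle-r^2/2.$$
The gradient of $\Phi$ for the product $(\cdot,\cdot)$ is $F(m)-m$. With $Z$ a standard Gaussian, let
$$G_r(u)=\mathbb E\tanh\beta(u+rZ),\quad g_0(r)=G_r'(0)-1,\quad\Phi_0(r)=\beta^{-1}\mathbb E\log\cosh(\beta rZ)-r^2/2.$$

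We use the classical Fourier integral
$$\tanh(\beta z)=\int_0^\infty\frac{\sin\omega z}{\omega}W(\omega)\,d\omega,\qquad W(\omega)=\frac{\omega}{\beta\sinh(\pi\omega/2\beta)}>0.\tag{8}$$
It shows that $g_0(r)=\int_0^\infty e^{-\omega^2r^2/2}W\,d\omega-1$. This function is Lipschitz in $r^2$ and decreases strictly from $\beta-1$ to $-1$. Let $r_*$ be its zero. Since $\Phi_0'=rg_0$, the point $r_*$ is the unique maximiser of $\Phi_0$.

Finally, define
$$\chi_m(\omega)=\prod_\nu(1-p+p\cos\omega m_\nu),\quad\psi(v)=\frac{\sin v}{v(1-p+p\cos v)},\quad\Gamma_m(u)=\int_0^\infty\psi(\omega u)\chi_m(\omega)W(\omega)\,d\omega.$$

**Lemma 2.** *For $m\in\mathcal D$ and $|u|\le2$:*

*(a) $F_\mu(m)=m_\mu\Gamma_m(m_\mu)$, and $g(m)-Cu^2\le\Gamma_m(u)-1\le g(m)-u^2/C$;*

*(b) $(m,F(m)-m)\le g(m)r^2-q/C$;*

*(c) $|g(m)-g_0(r)|\le Cq$, and $|F_\mu(m)-G_r(m_\mu)|\le C(q+p)$;*

*(d) $q/C\le\Phi_0(r)-\Phi(m)\le Cq$.*

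*Proof.* Inserting (8) in (1) gives the identity in (a). Differentiating (8) gives $\Gamma_m(0)=1+g(m)$.

The function $v-3\sin v/(2+\cos v)$ has derivative $(1-\cos v)^2/(2+\cos v)^2\ge0$. Hence $\sin v/v\le(2+\cos v)/3$ for all $v$, and
$$(\tfrac13-p)(1-\cos v)\le1-\psi(v)\le Cv^2.\tag{9}$$
By (B), $\frac13-p$ is bounded below by a positive constant. Moreover,
$$\log\chi_m(\omega)+\frac{\omega^2r^2}2=p\sum_\nu\int_0^{\omega m_\nu}v\,(1-\psi(v))\,dv.$$
It follows that
$$C^{-1}\omega^4q\,1_{\{\omega\le1\}}\le\chi_m(\omega)-e^{-\omega^2r^2/2}\le C\omega^4q.\tag{10}$$
Integrating (9), at $v=\omega u$, against $\chi_mW$ proves (a), and summing over $\mu$ gives (b). Part (c) follows from (10) and $\psi(v)=\sin v/v+O(p)$. Integrating (8) in $z$ yields
$$\Phi_0(r)-\Phi(m)=\int_0^\infty\big(\chi_m-e^{-\omega^2r^2/2}\big)\omega^{-2}W\,d\omega,$$
so (10) also gives (d). ∎

## 4. Bounded cross-talk: $\delta\le\gamma$

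In this regime $\lambda$ is bounded, and every pattern present in the cue remains recalled.

**Theorem 2.** *Assume (A), (B) and $\delta\le\gamma$. There is $\theta>0$ such that, for every $\varepsilon>0$ and some $L=L(\varepsilon)$, the following holds w.h.p. Every pattern with $|m_\mu(0)|\ge\varepsilon$ satisfies*
$$m_\mu(t)\operatorname{sign}m_\mu(0)\ge\theta\qquad\text{for all }t\in[L,N^\kappa].$$

*Proof.* Choose $r_0\in(0,1)$ such that $g\ge(\beta-1)/2$ for $r\le r_0$. By symmetry take $m_\mu(0)>0$, and put $V=m_\mu/\max(r,r_0)$. Cauchy–Schwarz gives $q\ge r^4/\lambda$. Along the flow, Lemma 2 therefore yields
$$\frac d{dt}\log m_\mu\ge g-Cm_\mu^2,\qquad\frac d{dt}\log r\le g-\frac{r^2}{C\lambda}.$$
So the right derivative of $\log V$ is at least $(\beta-1)/2-CV^2$ when $r<r_0$. It is at least $r^2(1/(C\lambda)-CV^2)$ when $r>r_0$, and one of the two bounds applies at $r=r_0$. Hence it is at least $1/C$ whenever $0<V\le\theta_0$, for a suitable constant $\theta_0$.

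There is thus a time $L$ in which the flow takes $\{V\ge\min(\varepsilon/3,\theta_0/2)\}$ into $\{V\ge\theta_0\}$. The flow also preserves $\{V\ge\theta_0/2\}$. On $\mathcal D$, the function $V$ is Lipschitz for $|\cdot|_*$, uniformly in $\mu$. Apply Theorem 1(ii) on successive intervals of length $L$. This gives $V\ge\theta_0/2$ at times $L,2L,\dots$, and $V\ge\theta_0/3$ in between. Take $\theta=\theta_0r_0/3$. ∎

## 5. Strong interference: $\delta>\gamma$

Now $\lambda$ grows polynomially, and $\eta^2\sim P/N=\lambda/n$.

### 5.1 Steady states and linear stability

**Theorem 3.** *Assume (B) and $\delta>\gamma$. For large $N$, the steady states of (1) whose Jacobian has no positive eigenvalue are exactly the $2^P$ vectors $(\pm a,\dots,\pm a)$, for a single amplitude*
$$a=\big(r_*+O(1/\lambda)\big)/\sqrt\lambda.$$
*At these states all eigenvalues are negative.*

*Proof.* The function $\Gamma_m$ is even, its third derivative is bounded, and
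$$\Gamma_m''(0)=-(\tfrac13-p)\int_0^\infty\omega^2\chi_mW\,d\omega\le-1/C.$$
Hence $\Gamma_m'<0$ on an interval $(0,u_0]$ that does not depend on $N$ or on $m\in\mathcal D$.

Let $m$ be a steady state with no positive eigenvalue. The Jacobian is symmetric, so its diagonal entries are non-positive. By (8), they equal
$$\int_0^\infty\frac{\cos\omega m_\mu}{1-p+p\cos\omega m_\mu}\,\chi_mW\,d\omega-1=g(m)+O(m_\mu^2).$$
As $r\le1$, some coordinate has $m_\mu^2\le1/\lambda$. Therefore $g(m)\le C/\lambda$, and in particular $m\ne0$.

Each non-zero coordinate solves $\Gamma_m(m_\mu)=1$, so Lemma 2(a) gives $0<m_\mu^2\le Cg(m)\le C/\lambda$. Thus $g(m)>0$. This excludes zero coordinates, whose diagonal entry would be $g(m)$. Since $\Gamma_m$ is strictly decreasing on $(0,u_0]$, all the $|m_\mu|$ coincide.

Conversely, let $X=\sum_\nu\xi^\nu$. The function $a\mapsto F_1(a\mathbf 1)=\lambda^{-1}\langle X\tanh(\beta aX)\rangle$ is bounded and strictly concave on $[0,\infty)$, with slope $\beta$ at $0$. It has a unique positive fixed point $a\le\lambda^{-1/2}$, where the eigenvalue along $\mathbf 1$ is negative. In the directions $e_\mu-e_\nu$, the function $\chi_m$ is stationary, so the eigenvalue is $a\Gamma_m'(a)<0$. Sign changes are symmetries of (1).

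Finally, both $g(m)$ and $q$ are $O(1/\lambda)$. Lemma 2(c) then gives $a\sqrt\lambda=r=r_*+O(1/\lambda)$. ∎

### 5.2 Growth of the uncondensed overlaps

Theorem 3 does not by itself show that recall is lost. The flow has unstable steady states with overlaps of order one, and the error $D$, whose bound is of the same order as the thermal noise, might stabilise them. We exclude this by linearising around the flow of $\hat F$.

Fix the patterns, and let the initial spins be independent, possibly deterministic. Define $\tilde m$, $A$ and $y$ by
$$\dot{\tilde m}=\hat F(\tilde m)-\tilde m,\qquad\tilde m(0)=\mathbb Em(0),\qquad A(t)=\int_0^t\hat g(\tilde m)\,ds,$$
$$dy=\hat g(\tilde m)\,y\,dt+dM,\qquad y(0)=m(0)-\tilde m(0).$$
Let $\bar w(t)$ be the average flip rate, and $v_0$ the average variance of the initial spins.

**Lemma 3.** *Fix $L$. Then $\mathbb E\,y(t)y(t)^{\mathsf T}\le(C_L/n)I$ for $t\le L$, and $|y(L)|_\infty\le\ell/\sqrt n$ w.o.p. Moreover, in probability and uniformly in the initial law,*
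$$\sup_{t\le L}\|m-\tilde m-y\|=o(\eta),\tag{11}$$
$$\eta^{-2}\|y(L)\|^2=e^{2A(L)}\Big(v_0+4\int_0^Le^{-2A(s)}\bar w(s)\,ds\Big)+o(1).\tag{12}$$

*Proof.* Reveal the initial spins one at a time, and then run the dynamics. In this filtration $z=e^{-A}y$ is a martingale, and its jumps are bounded multiples of the vectors $\xi_i/n$. By Lemma 1(b), $u\cdot z$ has variation at most $C_L|u|^2/n$. This gives the covariance bound. Freedman's inequality with $u=e_\mu$ gives the bound on $|y(L)|_\infty$. With $u=\xi_j$, it gives $|\xi_j\cdot y(t)|\le\ell\eta$ for all $j$ and $t\le L$, w.o.p.

Put $\theta_i=\operatorname{sech}^2(\beta\xi_i\cdot\tilde m)$. Taylor's formula and Lemma 1(b) give, in the norm $\|\cdot\|$,
$$\hat F(\tilde m+y)-\hat F(\tilde m)=\big(1+\hat g(\tilde m)\big)y+\frac\beta n\sum_i\theta_i(\xi_i\xi_i^{\mathsf T}-pI)\,y+O(\ell^2\eta^2).$$
The $\theta_i$ are deterministic. By the covariance bound and Lemma 1(e), the middle term has mean squared norm $o(pP/n)=o(\eta^2)$. Together with (3), this shows that $m$ and $\tilde m+y$ solve the same integral equation up to $o(\eta)$. Gronwall's lemma proves (11).

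Since $|\xi_i|^2\sim\lambda$ uniformly, the compensator of $\|z\|^2$ is $(1+o(1))\eta^2$ times the bracket in (12). The remaining martingale has jumps $2(z,\Delta z)+\|\Delta z\|^2$, so its variance is at most
$$C_L\big(\eta^2/N+N(p\lambda/n^2)^2\big)=o(\eta^4).$$
This proves (12). ∎

**Lemma 4.** *Fix $a>0$, and let $\tau=(2/a)\log N$. The probability of*
$$\mathcal E=\{g(m(t))\ge a\text{ for all }t\le\tau\}$$
*tends to zero, uniformly in the initial configuration.*

*Proof.* By Lemma 2(a), there is $u_1\in(0,1)$ such that $\Gamma_m(u)-1\ge a/2$ whenever $g(m)\ge a$ and $|u|\le u_1$. Let $I$ be the set of patterns with $\sup_{t\le\tau}|m_\mu(t)|\le u_1$.

Each coordinate has drift at most $4$ in modulus. By (4), each $\mu\notin I$ therefore has $|m_\mu|\ge u_1/2$ for a duration at least $u_1/10$ before time $\tau+1$. Since $\|m\|\le3$, w.h.p.
$$|I^c|\le C\tau/p.\tag{13}$$

Fix $L$. For $t\ge L$, let $X(t)$ be the restriction of $m(t)-M(t)+M(L)$ to $I$. This path is absolutely continuous, and on $\mathcal E$ it satisfies
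$$\frac d{dt}\|X\|\ge\frac a2\|X\|-C\big(\|M(t)-M(L)\|+\eta\big).$$
We integrate up to $\tau$, noting that $e^{-a(\tau-L)/2}=O(1/N)=o(\eta)$. W.h.p. on $\mathcal E$,
$$\|m(L)_I\|\le\Lambda+o(\eta),\qquad\Lambda=C\int_L^\infty e^{-a(t-L)/2}\big(\|M(t)-M(L)\|+\eta\big)\,dt.\tag{14}$$
By (4), $\mathbb E\Lambda\le C\eta$, with $C$ independent of $L$.

Now take an independent copy of the dynamics, marked by primes, with the same patterns and initial configuration. The two copies share $\tilde m$. On $\mathcal E\cap\mathcal E'$, (11) and (14) bound the norm of $y(L)-y'(L)$ on $I\cap I'$ by $\Lambda+\Lambda'+o(\eta)$. By (13) and Lemma 3, the other coordinates add at most $C\tau\ell^2/n=o(\eta^2)$ to its squared norm. Independence and the covariance bound give $\mathbb E(y(L),y'(L))^2\le C_L\eta^4/P$. Consequently, w.h.p. on $\mathcal E\cap\mathcal E'$,
$$\|y(L)\|\le\Lambda+\Lambda'+o(\eta).$$

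For a lower bound, note that $\|m-\tilde m\|\to0$ on $[0,L]$. On $\mathcal E$, Lemma 1(d) then gives $\hat g(\tilde m)\ge0$ on this interval. Also $\bar w\ge1/C$, because the fields have bounded mean square. So (12) gives $\|y(L)\|\ge\eta\sqrt L/C$, with $C$ independent of $L$.

Markov's inequality now yields $\limsup_N\mathbb P(\mathcal E)^2\le C/\sqrt L$. Let $L\to\infty$. ∎

### 5.3 Loss of retrieval

**Theorem 4.** *Assume (B) and $\delta>\gamma$. For every $\varepsilon>0$ there is $K$ such that, from any initial state, w.h.p.*
$$p\sum_\mu m_\mu(t)^4\le\varepsilon\quad\text{and}\quad\big|\|m(t)\|-r_*\big|\le\varepsilon\qquad\text{for all }t\in[K\log N,N^\kappa].$$
*If (A) also holds, then w.h.p. $\max_\mu|m_\mu(t)|\le\varepsilon$ throughout this interval.*

*Proof.* Let $\Delta(m)=\Phi_0(r_*)-\Phi(m)$. By Lemma 2(d), $\Delta\ge0$ on $\mathcal D$, and $\Delta$ is small exactly when both $q$ and $|r-r_*|$ are small, uniformly in $N$.

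Apply the chain rule to $\Phi(m-M)$. Since the gradient of $\Phi$ is Lipschitz, (2) gives
$$\Phi(m(t))-\Phi(m(s))=\int_s^t\|F(m)-m\|^2\,dt'+o(1),\tag{15}$$
uniformly for $s\le t\le N^\kappa$. Indeed, the error is $O(N^\kappa(\eta+\sup\|M\|))$, which tends to zero in probability by (4) when $\kappa$ is small.

Given $\varepsilon'>0$, we claim that there is $a>0$ such that, on $\mathcal D$,
$$g(m)\le a\ \text{ and }\ \|F(m)-m\|\le a\quad\Longrightarrow\quad\Delta(m)\le\varepsilon'.\tag{16}$$
Under these hypotheses, Lemma 2(b) gives $q\le Ca$ and $g(m)r^2\ge-3a$. By Lemma 2(c), $g_0(r)\le Ca$, so $r\ge r_*/2$ for small $a$. It follows that $|g_0(r)|\le Ca$, which proves the claim.

Consider $j_0$ consecutive time windows of length $\tau+1$, with $j_0$ fixed. By Lemma 4 and the Markov property, w.h.p. each window contains, within its first $\tau$ units, a time at which $g<a$. If $\|F(m)-m\|>a$ at that time, this norm stays above $a/2$ for a further time $a/C$. By (15), $\Phi$ then gains at least $a^3/C$.

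As $\Phi$ is bounded on $\mathcal D$ and never loses more than $o(1)$, this cannot happen in every window when $j_0$ is large. So (16) applies at some time before $j_0(\tau+1)$. By (15), $\Delta\le2\varepsilon'$ from then until $N^\kappa$. This proves the first assertion.

On this interval, $g$ is as small as we wish, by Lemma 2(c). By Lemma 2(a), the drift $F_\mu(m)-m_\mu$ then points towards zero, with modulus at least $\varepsilon^3/C$, whenever $|m_\mu|\ge\varepsilon/2$. Under (A), the other terms of (2) have total effect $o(1)$, by (5). After a further bounded time, all overlaps are therefore at most $\varepsilon$ in modulus, and they remain so. ∎

If $\delta<1-\gamma$, every initial state satisfies (A). Restarting the dynamics then shows that $\max_\mu|m_\mu(t)|\le\varepsilon$ w.h.p. at any prescribed time $t\ge K\log N$, however large.

### 5.4 The lifetime of a recalled pattern

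Let $m_\beta>0$ solve $m_\beta=\tanh(\beta m_\beta)$. Consider the system
$$\dot R=R\,g_0(R),\qquad\dot U=G_R(U)-U,\tag{17}$$
with the conditions
$$R(s)\sim\sqrt{\tfrac\beta{\beta-1}}\,e^{(\beta-1)s},\qquad U(s)\to m_\beta\qquad(s\to-\infty).$$
These determine $R$, because $g_0(R)=\beta-1+O(R^2)$. They also determine $U$. Indeed, for small $R$ the second equation preserves a small interval around $m_\beta$ and contracts it at a uniform rate, so $U$ is the limit of the solutions started at $m_\beta$ at times tending to $-\infty$.

**Theorem 5.** *Let $\beta>1$ and $0<\gamma<\delta<1$. Given the patterns, let the initial spins be independent with means $m_0\xi_i^1$, where $m_0\in(0,1]$ is fixed. Put*
$$t_N=\frac{\log(N/P)}{2(\beta-1)}.$$
*Then, for every sequence $L_N\to\infty$,*
$$\sup_{L_N\le t\le N^\kappa}\Big(|m_1(t)-U(t-t_N)|+\big|\|m(t)\|-R(t-t_N)\big|\Big)\to0\quad\text{in probability.}$$
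*As $s\to\infty$, we have $U(s)\sim(2bs)^{-1/2}$, where $b=-G_{r_*}'''(0)/6>0$.*

*Proof.* **The limiting curve.** Since $g_0'(r_*)<0$, the function $R(s)$ tends to $r_*$ exponentially fast. By (8),
$$\frac{G_R(u)}u-1=g_0(R)-\int_0^\infty\Big(1-\frac{\sin\omega u}{\omega u}\Big)e^{-\omega^2R^2/2}W\,d\omega\le g_0(R)-\frac{u^2}C\tag{18}$$
for $0<|u|\le2$ and $R\le r_*$. Hence $U\to0$. The same formula gives $b=\frac16\int_0^\infty\omega^2e^{-\omega^2r_*^2/2}W\,d\omega>0$ and
$$\frac d{ds}U^{-2}=-2g_0(R)\,U^{-2}+2b+o(1).$$
As $g_0(R(s))$ is integrable at infinity, $U^{-2}\sim2bs$.

**The initial fluctuations.** Fix $L$. Write $n^{-1}\sum_i\xi_i^1\xi_i=\vartheta e_1+x$, where $\vartheta=|S_1|/n$ and $x_1=0$. Averaging over the patterns gives $\mathbb E\|x\|^2\le pP/N=o(\eta^2)$. Moreover,
$$\tilde m(0)=m_0(\vartheta e_1+x),\qquad\hat F(ve_1)=\tanh(\beta v)(\vartheta e_1+x).$$
By Gronwall's lemma, $\|\tilde m(t)-v(t)e_1\|=o(\eta)$ on $[0,L]$, where $\dot v=\vartheta\tanh(\beta v)-v$ and $v(0)=\vartheta m_0$.

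In particular, $\|\tilde m\|$ and $\|m\|$ tend to zero on $[0,L]$. So $\hat g(\tilde m)\to\beta-1$ and $\bar w\to1/2$, while $v_0\to1$. Put $m^\circ=v(L)e_1+y(L)$. Lemma 3 gives
$$\|m(L)-m^\circ\|=o(\eta),\qquad\|y(L)\|^2=(1+o(1))\,\eta^2\,\frac{\beta e^{2(\beta-1)L}-1}{\beta-1}.\tag{19}$$

**Growth of the cross-talk.** Follow the flow $\varphi_{t-L}(m^\circ)$, and let $\rho(t)$ be the norm $\|\cdot\|$ of its coordinates $\nu\ge2$. At $t=L$, each of these coordinates has modulus at most $\ell/\sqrt n\le C\ell\rho(L)/\sqrt\lambda$.

While they are all at most $\lambda^{-1/4}$, we have $q+|r^2-\rho^2|\le C(p+\lambda^{-1/2})$. By Lemma 2, each non-zero one, and hence $\rho$ itself, has logarithmic derivative
$$g_0(\rho)+O(p+\lambda^{-1/2}).$$
Over times $O(\log N)$, their ratios to $\rho$ therefore change by a factor $1+o(1)$. They remain $O(\ell/\sqrt\lambda)$, so the bound $\lambda^{-1/4}$ is never reached.

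By (19), $\rho(L)^2/R(L-t_N)^2\to1-\beta^{-1}e^{-2(\beta-1)L}$. Fix $s$. Since $g_0$ is decreasing, we obtain
$$|\log\rho(t)-\log R(t-t_N)|\le Ce^{-2(\beta-1)L}+o(1),\qquad L\le t\le t_N+s.$$
By Theorem 1(i), the supremum of $\|m(t)-\varphi_{t-L}(m(L))\|$ over this interval has mean at most $Ce^{(\beta-1)(s-L)}$. Replacing $m(L)$ by $m^\circ$ costs $o(\eta)\,e^{(\beta-1)(t-L)}=o(1)$. Also, $q$ is Lipschitz for $\|\cdot\|$ on $\mathcal D$. Letting $N\to\infty$ and then $L\to\infty$, we find that
$$\big|\|m(t)\|-R(t-t_N)\big|+q(m(t))\to0\tag{20}$$
in probability, uniformly for $t\le t_N+s$. For large $s$, this makes $\Delta(m(t_N+s))$ small, and (15) keeps $\Delta$ small afterwards. So (20) holds uniformly on $[0,N^\kappa]$.

**The cued overlap.** The cue is local, so (5) applies. By (20) and Lemma 2(c), $m_1$ solves
$$\dot u=G_{R(t-t_N)}(u)-u,$$
up to errors whose integrals over intervals of length at most one are uniformly $o(1)$.

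In bounded time, $m_1$ enters the contracting interval around $m_\beta$. For a large fixed $s$, contraction then gives $m_1(t)-U(t-t_N)\to0$ uniformly for $L_N\le t\le t_N-s$; we may assume $L_N=o(t_N)$ here. Gronwall's lemma extends this to $t_N+s$. After that time, (18) keeps both $m_1$ and $U$ below any prescribed positive level, provided that $s$ is large enough. ∎

## 6. Conclusions

The flow equations of [5] hold for all $\gamma,\delta<1$: in mean square from any initial state, and for each overlap from any local cue. For arbitrary initial states, the threshold for individual overlaps is $\delta=\max(\gamma,1-\gamma)$. Its minimum over $\gamma$ is $1/2$, so the original condition is the best one that is uniform in both the dilution and the initial state.

Under (A) and (B), and for times up to $N^\kappa$, the three regimes of [5] behave as follows. In regimes (I) $\delta<\gamma$ and (II) $\delta=\gamma$, all cued patterns stay recalled. In regime (III) $\delta>\gamma$, every overlap is small after a time $O(\log N)$, although the total cross-talk $\|m\|$ remains close to $r_*>0$. The linearly stable states in this regime are symmetric, with amplitude of order $N^{-(\delta-\gamma)/2}$. At fixed positive temperature, this confirms the loss of recall predicted in [2], without assuming symmetry.

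Our results do not contradict the instability found in [5] as $T\to0$ at fixed $N$, where the limits are taken in the other order. The simulation reported there for $\delta>\gamma$ has $\lambda\approx1.3$, which is far from the limit $\lambda\to\infty$. We leave open the zero-temperature dynamics, the long-time behaviour for $\gamma=0$ and $c\ge1/3$, and individual overlaps from arbitrary initial states on the line $\delta=\max(\gamma,1-\gamma)$.
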